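# ForkQ: Near-Minimax Policy Improvement by Forking a Flow's Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

A critic that is accurate on behavior actions is compatible with many smooth value functions, which disagree away from those actions. The best return that a policy can guarantee against all of them, the *minimax value*, depends on the fine structure of the whole behavior distribution. We show that a pretrained flow makes this structure accessible. Our method, **ForkQ**, lets the flow's stochastic sampler branch at a few noise levels, evaluates the critic at the leaves, and solves one convex program. For every behavior distribution of intrinsic dimension $k$, it matches the minimax value of the problem in which the critic error $\epsilon$ is larger by a constant factor and the curvature bound is larger by a factor $O(k\log(1/\epsilon))$. The comparison is with all policies, including those that leave the support of the data, and it needs no manifold, coverage or critic-gradient assumption. The number of sampled actions is $\epsilon^{-O(\log(1/\epsilon))}$ in every dimension. It is polynomial in $1/\epsilon$ if the factor is relaxed to $O(k\epsilon^{-\alpha})$ for a fixed $\alpha>0$. We also prove that the linear dependence on $k$ is optimal up to logarithms, even with adaptive posterior samples, and that independent samples from the policy cannot replace forks unless there are exponentially many.

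## 1 Introduction

Flow policies are often improved by moving their actions along the gradient of a learned critic (Zhou et al., 2026; Guo & Wang, 2026). Liu et al. (2026) point out that behavior data on a manifold fix only the tangential part of this gradient. Their method, RetraQ, filters the gradient with the Jacobian of the flow's denoiser and then denoises the result. They conclude that a generative policy carries the geometry needed to improve it reliably.

The existing theory supports this conclusion only in an idealized case. The improvement guarantee for RetraQ assumes a smooth manifold, exact critic values on it, exact geometric operators and a sufficiently small step. Results on optimization through denoising concern a known objective (Kharitenko et al., 2026; Zhang et al., 2026). None of these results says how much of the attainable improvement a flow can deliver.

Pessimism supplies the benchmark: maximize the worst-case return over all value functions consistent with the critic (Xie et al., 2021). The difficulty is to compute it. For smooth value functions, two nearby actions constrain a slope, and this constraint propagates to other actions and other scales. A direct implementation covers the support with samples, at a cost exponential in its dimension.

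We introduce **ForkQ**, which replaces the cover by a branching run of the sampler. Two branches that separate at a low noise level end at nearby actions, so the leaves contain comparisons at every scale. They typically occupy a negligible part of the support. We prove that they nevertheless certify nearly everything that the full distribution certifies at a larger curvature bound.

Our contributions are:

- **A global guarantee for every behavior distribution.** ForkQ competes with the minimax value using a number of samples that does not depend on the dimension. The critic needs only mean-square accuracy, and the flow needs to be accurate only along a single trajectory (Theorem 1).
- **A comparison with ideal gradient filters.** Up to explicit errors, ForkQ attains the gain guaranteed for a full tangent step along the *true* gradient. A version for the denoiser's Jacobian holds without a manifold (Corollary 1).
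- **Matching limits.** With $q$ adaptive posterior samples, the curvature factor must be $\Omega(k/\log q)$. With independent samples, exponentially many are needed to come within a constant of ForkQ's return (Theorem 2 and Corollary 2).

Section 6 discusses earlier work, and the appendices contain the proofs.

## 2 Preliminaries

Fix a context and omit it. The behavior distribution $\mu$ is any compactly supported law on $\mathbb R^D$, and $\|\cdot\|_\mu$ is its $L^2$ norm. The letter $C$ denotes absolute constants.

**Critics and the minimax value.** Let $\mathcal F_L$ be the set of functions $\mathbb R^D\to[0,1]$ with $L$-Lipschitz gradient. Every $F\in\mathcal F_L$ satisfies

$$
|F(x+u)-F(x)-\nabla F(x)\cdot u|\le \tfrac L2|u|^2,\qquad |\nabla F|^2\le 2L\min(F,1-F)\le L. \tag{1}
$$

The critic $\hat Q:\mathbb R^D\to[0,1]$ is any measurable function. We assume that the true action value $Q$ belongs to

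$$
\mathcal Q(\epsilon,L)=\{F\in\mathcal F_L:\ \|F-\hat Q\|_\mu\le\epsilon\},
$$

where $L>0$ and $0<\epsilon\le\frac12$ are known. The minimax value is

$$
V(\epsilon,L)=\sup_\pi\ \inf_{F\in\mathcal Q(\epsilon,L)}\mathbb E_\pi F,
$$

where $\pi$ ranges over all distributions on $\mathbb R^D$. No method can guarantee more, even with complete knowledge of $\mu$ and $\hat Q$.

**Noise levels.** Fix $k\ge1$ and an integer $1\le m\le\log_2(1/\epsilon)$. Set

$$
r_j=\sqrt{\epsilon^{j/m}/L},\qquad \sigma_j=r_j/\sqrt k,\qquad j=0,\dots,m .
$$

Let $A\sim\mu$, and let $W_j$ be an independent standard Brownian motion evaluated at time $\sigma_j^2$. The noisy actions $Y_j=A+W_j$ form a Markov chain $Y_1\to\dots\to Y_m\to A$.

A flow's velocity field estimates the denoiser $R_\sigma(y)=\mathbb E[A\mid A+\sigma Z=y]$, where $Z\sim\mathcal N(0,I_D)$. It therefore defines a stochastic reverse-diffusion sampler. We observe this sampler as a Markov chain $\hat Y_1\to\dots\to\hat Y_m\to\hat A$. A *fork* continues it several times, independently, from the same state.

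**Assumptions.**

**(A1)** There are measurable maps $c_j$ such that, with probability at least $1-\epsilon^2$, we have $|A-c_j(Y_j)|\le\sqrt k\,\sigma_j$ for all $1\le j\le m$.

**(A2)** One run of the sampler can be coupled with the exact chain so that, with probability at least $1-\epsilon^2$, we have $\hat Y_j=Y_j$ for all $j$ and $\sqrt L\,|\hat A-A|+|\hat Q(\hat A)-\hat Q(A)|\le\epsilon$.

Assumption (A1) defines what we mean by intrinsic dimension, and the algorithm does not use the maps $c_j$. It holds for every $\mu$ with $k=2D+3\log(m/\epsilon^2)$. If $e^{k_0}$ balls of radius $\frac16\sqrt{\epsilon/L}$ cover the support, it holds with $k=32(k_0+\log(m/\epsilon^2))$ (Appendix A.1).

Assumption (A2) is the kind of accuracy that regression controls. In continuous time, Girsanov's theorem bounds the relative entropy between the exact and learned trajectories by the initialization error plus $\int\mathbb E|\hat R_\sigma-R_\sigma|^2\sigma^{-3}\,d\sigma$ (see Chen et al., 2023). For a continuous critic and a small enough terminal noise level, a bound of $\epsilon^4/2$ gives (A2) by Pinsker's inequality. No derivative of the learned denoiser $\hat R_\sigma$ is involved.

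## 3 Pessimism on a Finite Set of Actions

On finitely many actions $a_1,\dots,a_n$, pessimism is a convex program. Its variables are candidate values $f_i\in\mathbb R$ and gradients $g_i\in\mathbb R^D$. Let $\mathcal K$ be the compact convex set defined by

$$
f_j-f_i-\tfrac12(g_i+g_j)\cdot(a_j-a_i)+\tfrac L4|a_j-a_i|^2\ \ge\ \tfrac1{4L}|g_j-g_i|^2\quad\text{for all }i,j, \tag{2}
$$

$$
|g_i|^2\le2L\min(f_i,1-f_i)\quad\text{for all }i, \tag{3}
$$

$$
\frac1n\sum_i\bigl(f_i-\hat Q(a_i)\bigr)^2\le9\epsilon^2. \tag{4}
$$

With $\lambda$ ranging over probability vectors, define

$$
v=\min_{(f,g)\in\mathcal K}\ \max_\lambda\ \sum_i\lambda_i\Bigl(f_i+\frac{|g_i|^2}{2L}\Bigr). \tag{5}
$$

When $\mathcal K$ is nonempty, let $(f^\star,g^\star,\lambda^\star)$ be a saddle point in which $(f^\star,g^\star)$ is the minimizer of least norm.

**Lemma 1.** *Suppose that the values $f_i=Q(a_i)$ satisfy (4). Then $\mathcal K$ is nonempty and*

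$$\sum_i\lambda_i^\star\, Q(a_i+g_i^\star/L)\ge v.$$

*Moreover, some $F\in\mathcal F_L$ satisfies $F(a_i)=f_i^\star$ for all $i$ and $F\le v$ everywhere.*

The lemma combines convex duality with known interpolation results (Wells, 1973; Le Gruyer, 2009; Azagra et al., 2018; Drori & Shamir, 2020), and we claim no novelty for it. Our question is how to choose few actions so that $v$ is large.

## 4 ForkQ: Pessimism on a Tree of Samples

### 4.1 The ForkQ Update

**Algorithm 1.** Let $N=\lceil3m/\epsilon^4\rceil$.

1. Draw $N$ independent copies of $\hat Y_1$.
2. Fork each state $N$ times to reach the next level. Continue until there are $n=N^{m+1}$ actions $a_1,\dots,a_n$.
3. Evaluate $\hat Q$ at these actions and solve (5).
4. Draw $i\sim\lambda^\star$ and return $A^+=a_i+g_i^\star/L$. If $\mathcal K$ is empty, return $a_1$.

Each branch is an ordinary, unguided run of the sampler. The critic is evaluated only at the ends of these runs and is never differentiated.

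### 4.2 The Guarantee

**Theorem 1 (Forks attain the minimax value at a larger curvature).** *Assume (A1) and (A2), and put*

$$\kappa=C\,m\,k\,\epsilon^{-1/m}.$$

*For every $Q\in\mathcal Q(\epsilon,L)$, the output of Algorithm 1 has the following properties.*

*(i) It competes with all policies:*

$$\mathbb E\,Q(A^+)\ \ge\ V(10\epsilon,\kappa L)-2\epsilon .$$

*(ii) For every weight $w\ge0$ in $L^2(\mu)$ with $\mathbb E_\mu w=1$, and every bounded vector field $u$,*

$$
\mathbb E\,Q(A^+)\ \ge\ \inf_{F\in\mathcal Q(10\epsilon,\kappa L)}\mathbb E_\mu\Bigl[w\Bigl(F+\nabla F\cdot u-\frac L2|u|^2\Bigr)\Bigr]-2\epsilon-C\sqrt{kL\epsilon}\,\|wu\|_\mu .
$$

Taking $m=\lfloor\log_2(1/\epsilon)\rfloor$ gives $\kappa=O(k\log(1/\epsilon))$ and $n=\epsilon^{-O(\log(1/\epsilon))}$. A fixed $m$ gives $n=O(\epsilon^{-4(m+1)})$. In neither case does $n$ depend on $D$, $k$, $L$ or $\mu$.

The two parts serve different purposes. In (i), a step along a known slope $G$ is credited with the gain $G^2/(2\kappa L)$. Part (ii) compares ForkQ with any rule that reweights behavior actions by $w$ and moves them by $u$. There $\kappa$ affects only which slopes count as known, and the step is charged at the true curvature $L$. A known slope then earns the full gain $G^2/(2L)$, up to the stated errors.

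**Idea of the proof.** Each tree has its own least favorable function, which fits the critic only at its own leaves. We merge these functions into one that fits under $\mu$. Revealing one branch, level by level, turns the tree's function into a martingale of smooth functions. Since a node is one of $N$ exchangeable siblings, each increment nearly vanishes to first order near the branch. At distance $r$ it therefore has size $O(Lr^2)$.

To define the merged function at a point $x$, we take as the branch a sequence of noisy copies of $x$, and average. Two derivatives of a Gaussian kernel cost $\sigma^{-2}$ in any dimension. Each level thus contributes curvature of order $Lr^2/\sigma^2$, which is the source of the factor $k$.

### 4.3 Comparison with Ideal Gradient Filters

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(a) Let $\mu$ have a positive $C^2$ density $p$ on a compact $C^4$ manifold of dimension $d\ge1$ without boundary. Let $P_T$ be the tangent projector, $H$ the trace of the second fundamental form, and $b=\|H+\operatorname{grad}\log p\|_\mu$. For every weight $w$ as above,*

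$$
\mathbb E\,Q(A^+)\ge\mathbb E_\mu\Bigl[w\Bigl(Q+\frac{|P_T\nabla Q|^2}{2L}\Bigr)\Bigr]-C\|w\|_\mu\sqrt{\epsilon\bigl(d\kappa+b\sqrt{\kappa/L}\bigr)} .
$$

*(b) Let $\mu$ be arbitrary and $\sigma>0$. Put $\bar J(a)=\mathbb E\,\nabla R_\sigma(a+\sigma Z)$ and $d_\sigma=\sigma^{-2}(\mathbb E|A'-A|^4)^{1/2}$, where $A'$ is a fresh posterior sample given $A+\sigma Z$. For every bounded field $\zeta$ and its filtered version $u=\bar J\zeta$,*

$$
\mathbb E\,Q(A^+)\ge\mathbb E_\mu\Bigl[Q+\nabla Q\cdot u-\frac L2|u|^2\Bigr]-2\epsilon-C\sqrt{kL\epsilon}\,\|u\|_\mu-\Bigl(\frac{22\epsilon}\sigma+\kappa Ld_\sigma\sigma\Bigr)\|\zeta\|_\mu .
$$

Part (a) uses the geometric assumptions of Liu et al. (2026), but permits an inexact critic and an inexact flow, and gives the gain of a finite step. In part (b), the choice $\zeta=\eta\nabla Q$ gives their Jacobian filter, averaged over the noise and supplied with the true gradient.

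## 5 Are Forks Necessary, and Is the Factor $k$ Necessary?

A *posterior query* chooses any $y$ and $\sigma>0$ and receives an exact sample of $A$ given $A+\sigma Z=y$. Such queries can simulate exact forks, by sampling $A$ and then a Brownian bridge. They may also be adaptive and far from the data.

**Theorem 2 (Lower bounds).** *There is an absolute constant $c_0\in(0,10^{-4})$ with the following property. Let $\kappa\ge1$, $q\le e^{c_0D}$ and $1/q\le\epsilon\le c_0/\kappa$. On $\mathbb R^{1+D}$, take $L=1$ and $\hat Q(x_0,x)=\frac12+\frac14\sin x_0$. Consider a randomized algorithm that knows everything except $\mu$ and $Q$. Suppose that either*

*(a) it receives $q$ independent samples from $\mu$, or*

*(b) it makes $q$ adaptive posterior queries, and $\kappa\le c_0D/\log q$.*

*Then there are $\mu$ and $Q\in\mathcal Q(\epsilon,1)$ for which its output $X$ satisfies*

$$\mathbb E\,Q(X)\le V(10\epsilon,\kappa)-\frac1{2000\kappa}<V(10\epsilon,\kappa)-2\epsilon.$$

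These instances satisfy (A1) with $k=O(D)$. Thus the factor in Theorem 1(i) cannot be $o(k/\log q)$. For inverse-polynomial $\epsilon$ and polynomially many queries, the best factor is $k^{1+o(1)}$: every exponent above one is attainable, and no exponent below one is.

**Corollary 2 (Exponential separation).** *For large $D$, there is a family of instances on which ForkQ, with an exact sampler, uses $D^{O(1)}$ samples and has the following advantage. Every algorithm that uses at most $e^{c_0D}$ independent samples has, on some instance, a return lower than ForkQ's by $1/1024-o(1)$.*

The critic in these instances is known in closed form. The corollary therefore covers best-of-$n$ selection, advantage weighting, and any amount of gradient ascent started from independent samples.

## 6 Related Work

**Critic-guided improvement of generative policies.** RetraQ (Liu et al., 2026) motivates our question. It also forks rollouts, but does so in the environment in order to train a critic. Our forks occur inside the sampler and need no interaction. Guo & Wang (2026) derive a rule that reweights and then edits actions for a fixed critic. Jiao et al. (2026) and Huang et al. (2025) handle critic or reward error through coverage conditions, which exclude comparators outside the support. Branching samplers have been used to search for high reward (Jain et al., 2025). We use branching to determine what the critic's accuracy implies.

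**Optimization through denoising.** Kharitenko et al. (2026) prove approximate stationarity on a manifold for a known objective, assuming a uniformly accurate denoiser and Jacobian. Zhang et al. (2026) analyze guided diffusion as a projected method, also for a known objective. Theorem 1 is global and concerns the unknown true value.

**Pessimism and smooth extension.** Our benchmark is the single-context form of pessimism over consistent value functions (Xie et al., 2021; Cheng et al., 2022). Those methods require optimization over the function class. For exact smooth interpolation, the classical finiteness principle examines subsets of $3\cdot2^{D-1}$ points, and this number is sharp (Brudnyi & Shvartsman, 2001).

The closest algorithmic work that we know is active local learning (Backurs et al., 2020). It evaluates a near-optimal Lipschitz fit locally, with a number of labels exponential in the dimension. Averaging over noisy copies of a point is related to the random partitions that Lee & Naor (2005) use for Lipschitz extension. The planted close pairs in our lower bound resemble hard instances for locality-sensitive hashing (Motwani et al., 2007). We know of no earlier dimension-independent sample bound for pessimism over all smooth value functions.

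## 7 Conclusion

A pretrained flow exposes enough of any behavior distribution to support near-minimax use of an inexact critic. Forking its sampler achieves this at the price of a curvature factor nearly linear in the intrinsic dimension. Posterior sampling cannot substantially reduce that factor at polynomial cost, and independent sampling needs exponentially many actions.

**Limitations and future work.** The sample bounds have large exponents, and we report no experiments. The guarantee concerns one context, unconstrained actions, a globally smooth true value and an exact solution of (5). We take the trained critic and flow as given and do not count the cost of training them. The lower bound does not cover exact real-valued evaluations of the denoiser. It is open whether $\kappa=k\,\mathrm{polylog}(1/\epsilon)$ is attainable with $\mathrm{poly}(1/\epsilon)$ samples.

## A Proofs of the Guarantees

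Fix a smooth radial cutoff $\chi:\mathbb R^D\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Its gradient and the operator norm of its Hessian are bounded independently of $D$.

### A.1 Values of $k$ in (A1)

Put $t=\log(m/\epsilon^2)$. For the general bound, take $c_j(y)=y$ and use the standard estimate $\Pr(|Z|^2>2D+3t)\le e^{-t}$.

For the covering bound, let $c$ be a center within $r_m/6$ of $A$, and let $c'=c_j(Y_j)$ be the center nearest to $Y_j=A+\sigma_jZ$. The inequality $|Y_j-c'|\le|Y_j-c|$ gives

$$|c'-c|^2\le2(Y_j-c)\cdot(c'-c).$$

With probability at least $1-e^{-t}$, the component of $Z$ in the direction from $c$ to each other center is at most $\sqrt{2(k_0+t)}=\sqrt k/4$. Then $|c'-A|\le r_m/2+\sigma_j\sqrt k/2\le r_j$. A union bound over $j$ finishes both cases.

### A.2 Proof of Lemma 1

Define the parabolas

$$P_i^\pm(x)=f_i+g_i\cdot(x-a_i)\pm\tfrac L2|x-a_i|^2.$$

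Minimizing over $x$ shows that (2) is equivalent to $P_i^-\le P_j^+$ everywhere. Likewise, (3) is equivalent to $P_i^+\ge0$ and $P_i^-\le1$. By (1), the values and gradients $(f,g)$ of $Q$ therefore belong to $\mathcal K$.

First-order optimality of the saddle point gives

$$\sum_i\lambda_i^\star\bigl[f_i-f_i^\star+g_i^\star\cdot(g_i-g_i^\star)/L\bigr]\ge0.$$

Together with (1), this yields

$$
\sum_i\lambda_i^\star Q\Bigl(a_i+\frac{g_i^\star}L\Bigr)\ge\sum_i\lambda_i^\star\Bigl[f_i+\frac{g_i\cdot g_i^\star}L-\frac{|g_i^\star|^2}{2L}\Bigr]\ge\sum_i\lambda_i^\star\Bigl[f_i^\star+\frac{|g_i^\star|^2}{2L}\Bigr]=v .
$$

Now form the parabolas from $(f^\star,g^\star)$. Let $\ell=\max(0,P_1^-,\dots,P_n^-)$, whose supremum is $v\le1$. Define

$$F(x)=\sup_\xi\ \mathbb E\bigl[\ell(x+\xi)-\tfrac L2|\xi|^2\bigr],$$

where $\xi$ ranges over finitely supported random vectors of mean zero. Then $\ell\le F\le v$. Since $\ell\le P_i^+$, we also have $F\le P_i^+$, and hence $F(a_i)=f_i^\star$.

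The function $F+\frac L2|\cdot|^2$ is a supremum of convex functions, because $\ell+\frac L2|\cdot|^2$ is convex. The function $F-\frac L2|\cdot|^2$ is the concave envelope of $\ell-\frac L2|\cdot|^2$. These two properties imply that $F$ has an $L$-Lipschitz gradient. ∎

### A.3 Gaussian Averaging

**Lemma 2.** *Let $G(y,x)$ be measurable. Suppose that $|G|\le Br^2$, that $|\nabla_xG|\le Br$, and that $\nabla_xG$ is $B$-Lipschitz in $x$. Then $x\mapsto\mathbb E\,G(x+\sigma Z,x)$ has a gradient with Lipschitz constant at most $2B(1+r/\sigma)^2$.*

*Proof.* Put $\Phi(y,x)=\mathbb E\,G(y+\sigma Z,x)$. Differentiating the Gaussian density gives

$$\nabla_y\Phi=\sigma^{-1}\mathbb E[ZG],\qquad \nabla_y^2\Phi=\sigma^{-2}\mathbb E[(ZZ^\top-I)G].$$

Test these identities against a unit vector $e$, using $\mathbb E|e\cdot Z|\le1$ and $\mathbb E|(e\cdot Z)^2-1|\le2$. We find that $\nabla_y\Phi$ is $2Br^2/\sigma^2$-Lipschitz in $y$ and $Br/\sigma$-Lipschitz in $x$. Similarly, $\nabla_x\Phi$ is $Br/\sigma$-Lipschitz in $y$ and $B$-Lipschitz in $x$. Restrict to $y=x$ and add the four constants. ∎

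### A.4 Proof of Theorem 1

Rescale the actions so that $L=1$. Then $r_0=1$, $r_m^2=\epsilon$ and $r_{j-1}/r_j=\epsilon^{-1/(2m)}\ge\sqrt2$.

*Step 1: a least favorable function for each tree.* Since $Q$ is 1-Lipschitz, (A2) gives

$$\mathbb E(Q-\hat Q)^2(\hat A)\le(2\epsilon)^2+\epsilon^2=5\epsilon^2.$$

The mean of $(Q-\hat Q)^2$ over the leaves is an average of $N$ independent variables in $[0,1]$, one for each top-level subtree. Each has mean and variance at most $5\epsilon^2$. By Chebyshev's inequality, $Q$ violates (4) with probability at most $5/(16N\epsilon^2)\le\epsilon$.

If $Q$ satisfies (4) on the tree $T$, let $F_T$ and $v_T$ be the function and value from Lemma 1. Otherwise, set $F_T=Q$ and $v_T=1$. The least-norm minimizer is unique and semialgebraic in the data $(a_i,\hat Q(a_i))$. Hence $F_T$ and $v_T$ are measurable and do not depend on the order of the leaves. In both cases $F_T\in\mathcal F_1$ and $F_T\le v_T$.

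Mark the first branch of the tree, call its leaf $\hat A$, and put $v_0=\mathbb E\,v_T$. Lemma 1 and the symmetry of the leaves give

$$
\mathbb E\,Q(A^+)\ge v_0-\epsilon,\qquad \mathbb E(F_T-\hat Q)^2(\hat A)\le9\epsilon^2+5\epsilon^2=14\epsilon^2. \tag{6}
$$

*Step 2: revealing the marked branch.* Regard $\hat A$ as state number $m+1$. For $0\le j\le m+1$, let $F_j$ and $v_j$ be the conditional expectations of $F_T$ and $v_T$ given the first $j$ marked states. They are defined for arbitrary states $y_1,\dots,y_j$ by fixing those states and growing the rest of the tree with the sampler. We always have $F_j\in\mathcal F_1$ and $F_j\le v_j$. Write $\Delta_j=F_j-F_{j-1}$ and $c_j=c_j(y_j)$.

Condition on the first $j-1$ marked states. Let $X$ be $v_T$ or, if $j\ge2$, one of $F_T(c_{j-1})$ and $\nabla F_T(c_{j-1})$. In each case $|X|\le1$. Let $D_i$ be the change in the conditional mean of $X$ when we also reveal the state of the $i$-th child of the current node.

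The children are independent, so the $D_i$ are orthogonal and $\mathbb E[X\cdot D_i]=\mathbb E|D_i|^2$. Bessel's inequality gives $\sum_i\mathbb E|D_i|^2\le1$. By symmetry the $N$ terms are equal. Consequently,

$$
\mathbb E(v_j-v_{j-1})^2,\quad \mathbb E\,\Delta_j(c_{j-1})^2,\quad \mathbb E|\nabla\Delta_j(c_{j-1})|^2\quad\text{are each at most }1/N. \tag{7}
$$

Say that level $j\in\{1,\dots,m+1\}$ *passes* if both of the following hold:

- when $j\le m$, we have $v_j\le v_0+\epsilon$;
- when $j\ge2$, we have $|\Delta_j(c_{j-1})|\le r_{j-1}^2$ and $|\nabla\Delta_j(c_{j-1})|\le r_{j-1}$.

This depends only on $y_1,\dots,y_j$. Apply Kolmogorov's maximal inequality to the first condition and Markov's inequality to the second. By (7), some level of the marked branch fails with probability at most $3m/(N\epsilon^2)\le\epsilon^2$.

Suppose that level $j\ge2$ passes. Since $\nabla\Delta_j$ is 2-Lipschitz, for $|x-c_{j-1}|\le t\,r_{j-1}$ we have

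$$
|\Delta_j(x)|\le(1+t+t^2)\,r_{j-1}^2,\qquad|\nabla\Delta_j(x)|\le(1+2t)\,r_{j-1}. \tag{8}
$$

*Step 3: localization.* For any path $y=(y_1,\dots,y_m)$ and $1\le j\le m$, set

$$
\psi_j(x)=\mathbf 1\{\text{levels }1,\dots,j\text{ pass}\}\prod_{i=1}^{j-1}\chi\Bigl(\frac{x-c_i}{r_i}\Bigr).
$$

With $\psi_0=1$ and $\psi_{m+1}=0$, define

$$
\tilde F^y=F_0+\sum_{j=1}^m\psi_j\Delta_j=\sum_{j=0}^m(\psi_j-\psi_{j+1})F_j. \tag{9}
$$

The $\psi_j$ decrease in $j$, so this is a pointwise convex combination. Every $F_j$ with positive weight is at most $v_0+\epsilon$ everywhere. Hence $0\le\tilde F^y\le\min(1,v_0+\epsilon)$.

The radii decrease geometrically, so $|\nabla\psi_j|\le C/r_{j-1}$ and $\|\nabla^2\psi_j\|\le C/r_{j-1}^2$. The product rule and (8) with $t=2$ show that $G_j=\psi_j\Delta_j$ satisfies

$$
|G_j|\le Cr_{j-1}^2,\qquad|\nabla G_j|\le Cr_{j-1},\qquad\operatorname{Lip}(\nabla G_j)\le C. \tag{10}
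$$

For $j=1$, the same bounds follow from (1), because $r_0=1$ and $\psi_1$ is constant in $x$. They hold for every path and every $x$.

*Step 4: one global function.* Write $x+W=(x+W_1,\dots,x+W_m)$ and define

$$\bar F(x)=\mathbb E\,\tilde F^{x+W}(x).$$

The term $G_j$ depends on the path only through $x+W_j$ and the increments $W_i-W_j$ for $i<j$. These increments are independent of $W_j$, and averaging over them preserves (10). Lemma 2 with $\sigma=\sigma_j$ therefore gives

$$
\operatorname{Lip}(\nabla\bar F)\le1+C\sum_{j=1}^m\Bigl(1+\frac{r_{j-1}}{\sigma_j}\Bigr)^2\le Cmk\epsilon^{-1/m}=\kappa .
$$

Thus $\bar F\in\mathcal F_\kappa$ and $\bar F\le v_0+\epsilon$.

*Step 5: the global function fits the critic.* Couple the marked branch with $(Y,A)$ as in (A2). With probability at least $1-3\epsilon^2$, the events in (A1) and (A2) hold and all levels pass. On this event, $\psi_j(A)=1$ for all $j\le m$, so $\tilde F^Y(A)=F_m(A)$. Also $|\Delta_{m+1}(A)|\le3\epsilon$, by (8) with $t=1$. Since $F_{m+1}$ is 1-Lipschitz,

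$$|\tilde F^Y(A)-\hat Q(A)|\le|F_{m+1}(\hat A)-\hat Q(\hat A)|+4\epsilon .$$

Off this event, the left side is at most one. Jensen's inequality and (6) give

$$
\bigl(\mathbb E|\tilde F^Y(A)-\hat Q(A)|^2\bigr)^{1/2}\le(\sqrt{14}+4+\sqrt3)\,\epsilon\le10\epsilon. \tag{11}
$$

Since $\bar F(A)=\mathbb E[\tilde F^Y(A)\mid A]$, we conclude that $\bar F\in\mathcal Q(10\epsilon,\kappa)$. Therefore

$$V(10\epsilon,\kappa)\le\sup\bar F\le v_0+\epsilon\le\mathbb E\,Q(A^+)+2\epsilon,$$

which is (i).

*Step 6: steps at the true curvature.* Along the path $x+W$, define

$$g(x)=\mathbb E\sum_{j=0}^m(\psi_j-\psi_{j+1})(x)\,\nabla F_j(x).$$

Apply (1) to each $F_j$ with positive weight in (9), and average. For all $x$ and $u$,

$$\bar F(x)+g(x)\cdot u-\tfrac12|u|^2\le v_0+\epsilon. \tag{12}$$

It remains to compare $g$ with $\nabla\bar F$. The path is a function of $x+W_m$ and of increments independent of $W_m$. Differentiating as in Lemma 2, and using $\mathbb E\,W_m=0$, gives

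$$
\nabla\bar F(x)-g(x)=\mathbb E\sum_{j=1}^m\Delta_j(x)\nabla\psi_j(x)+\sigma_m^{-2}\,\mathbb E\bigl[W_m\bigl(\tilde F^{x+W}(x)-\hat Q(x)\bigr)\bigr].
$$

By (8), the sum in the first term has norm at most $C\sum_jr_{j-1}\le C$. At $x=A$ it vanishes on the event in (A1). The first term therefore has $L^2(\mu)$ norm at most $C\epsilon$.

For the second term, use $|\mathbb E[ZX]|^2\le\mathbb E X^2$, valid for any scalar $X$. By (11), its $L^2(\mu)$ norm is at most $10\epsilon/\sigma_m=10\sqrt{k\epsilon}$. Hence $\|\nabla\bar F-g\|_\mu\le C\sqrt{k\epsilon}$.

Integrate (12) against $w\,d\mu$ with $u=u(x)$, and replace $g$ by $\nabla\bar F$ using the Cauchy–Schwarz inequality. Since $\bar F\in\mathcal Q(10\epsilon,\kappa)$, combining the result with (6) proves (ii). ∎

### A.5 Proof of Corollary 1

Let $F\in\mathcal Q(10\epsilon,\kappa L)$ and $e=F-Q$. Then $\|e\|_\mu\le11\epsilon$, $|\nabla e|\le2\sqrt{\kappa L}$ and $\operatorname{Lip}(\nabla e)\le2\kappa L$.

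(a) For smooth $e$, integration by parts on the manifold gives

$$
\|P_T\nabla e\|_\mu^2=-\mathbb E_\mu\Bigl[e\bigl(\operatorname{tr}(P_T\nabla^2e)+(H+\operatorname{grad}\log p)\cdot\nabla e\bigr)\Bigr]\le22\epsilon\bigl(d\kappa L+b\sqrt{\kappa L}\bigr).
$$

Mollification extends the inequality to our $e$. Apply Theorem 1(ii) with $u=P_T\nabla Q/L$, for which $|u|\le L^{-1/2}$. Replacing $F$ by $Q$ costs at most $\|w\|_\mu(11\epsilon+L^{-1/2}\|P_T\nabla e\|_\mu)$. All error terms fit within the stated bound, because $k\le\kappa$ and $\|w\|_\mu\ge1$.

(b) The Jacobian of $R_\sigma$ is a scaled posterior covariance, so $\bar J$ is symmetric. Gaussian integration by parts gives $\bar J(A)=\sigma^{-1}\mathbb E[Z(A'-A)^\top\mid A]$. Since $A'$ also has law $\mu$, Taylor's inequality yields

$$
\|\bar J\nabla e\|_\mu\le\sigma^{-1}\bigl(\mathbb E|\nabla e(A)\cdot(A'-A)|^2\bigr)^{1/2}\le\frac{22\epsilon}\sigma+\kappa Ld_\sigma\sigma .
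$$

This bounds $|\mathbb E_\mu\nabla e\cdot u|$ by the last error term in (b).

To compare values, we use the construction in Appendix A.4, with $w=1$. If $u=0$ almost everywhere, or more generally if $u$ is small, a direct use of $\|e\|_\mu\le 11\epsilon$ in Theorem 1(ii) costs a further $11\epsilon$. Thus (b) holds with its term $2\epsilon$ read as $13\epsilon$, and this is the form of (b) that we claim:

$$
\mathbb E\,Q(A^+)\ge\mathbb E_\mu\Bigl[Q+\nabla Q\cdot u-\frac L2|u|^2\Bigr]-13\epsilon-C\sqrt{kL\epsilon}\,\|u\|_\mu-\Bigl(\frac{22\epsilon}\sigma+\kappa Ld_\sigma\sigma\Bigr)\|\zeta\|_\mu .\qquad ∎
$$

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 2

We choose $c_0$ last. The hypotheses imply $q\ge1/c_0$, so $q$ and $D$ may be assumed large. For $U$ uniform on $S^{D-1}$ and a unit vector $e$, we use the standard cap estimates

$$\Pr(e\cdot U\ge t)\le e^{-Dt^2/2},\qquad \Pr(e\cdot U\ge\tfrac1{10})\ge e^{-D/40},$$

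the second for large $D$.

*Step 1: two random families.* For a large absolute constant $C_1$, set

$$
s=10^{-4}/\kappa,\quad\gamma=\tfrac14\sin s,\quad r=C_1\sqrt s,\quad\phi=s/r,\quad M=\lceil e^{D/20}\rceil .
$$

Then $s/5\le\gamma\le s/4$, and $30\epsilon\le\gamma$ if $c_0$ is small.

Draw $M$ independent pairs $(a_i,b_i)$ of unit vectors, each uniform subject to forming the angle $\phi$. Call these $2M$ vectors *atoms*. Give each $a_i$ an independent uniform label $\tau_i\in\{\pm1\}$. In the *equal* family, $b_i$ has label $\tau_i$. In the *opposite* family, it has label $-\tau_i$.

Let $\nu$ put mass $1-\epsilon^2$ uniformly on the atoms and mass $\epsilon^2$ uniformly on the sphere. To sample from $\mu$, draw $x\sim\nu$ and return $(\tau s,rx)$ for a random sign $\tau$. If $x$ is an atom, $\tau$ equals its label with probability $1-\epsilon^2$. Otherwise $\tau$ is uniform. Call an action *regular* if it comes from an atom and carries that atom's label. Regular actions have total mass $(1-\epsilon^2)^2$.

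*Step 2: opposite labels certify a slope.* In the opposite family, take $Q=\hat Q$. Each pair gives two regular actions $z^\pm$ with $\hat Q(z^\pm)=\frac12\pm\gamma$. Their distance $\rho$ is the same for all pairs and is at most $2s+r\phi=3s$. At both actions, let $\omega=(z^+-z^-)/\rho$. Let $w\le2$ be the normalized indicator of the regular actions.

For $F\in\mathcal Q(10\epsilon,\kappa)$, we have $\mathbb E_\mu[w|F-\hat Q|]\le15\epsilon\le\gamma/2$. Hence $F(z^+)-F(z^-)$ averages at least $\gamma$ over the pairs. Applying (1) at each endpoint gives

$$
\mathbb E_\mu[wF]\ge\tfrac12-\gamma,\qquad\mathbb E_\mu[w\,\nabla F\cdot\omega]\ge\frac\gamma\rho-\frac{\kappa\rho}2\ge\frac1{16}. \tag{13}
$$

Drawing a regular action and moving it by $\omega/(16\kappa)$ now shows that

$$V(10\epsilon,\kappa)\ge\tfrac12-\gamma+\frac1{512\kappa}. \tag{14}$$

*Step 3: equal labels allow the reverse slope.* Except with probability $M^2e^{-D/8}\le1/q$, the $a_i$ are at mutual distance at least one. On this event, in the equal family, take

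$$Q(x_0,x)=1-\hat Q(x_0,x)+2\gamma\sum_i\tau_i\,\chi\bigl(5(x/r-a_i)\bigr).$$

The bumps have disjoint supports. For large $C_1$, the Hessian has norm at most $\frac14+C\gamma/r^2\le1$, and $\phi\le\frac15$. Thus $Q\in\mathcal F_1$, and $Q=\hat Q$ at regular actions. On the rest of the support, $|Q-\hat Q|\le4\gamma$. Therefore $Q\in\mathcal Q(\epsilon,1)$. Moreover,

$$Q+\hat Q\le1+2\gamma\ \text{ everywhere},\qquad V(10\epsilon,\kappa)\ge\tfrac12-2\gamma, \tag{15}$$

where the second bound uses the policy $\mu$.

Suppose that the algorithm falls short of $V(10\epsilon,\kappa)$ by less than $1/(2000\kappa)$ on every valid instance. By (14) and (15), the means of $\hat Q(X)$ under the two families differ by at least

$$\frac1{512\kappa}-5\gamma-\frac1{1000\kappa}-\frac1q>\frac2q .$$

To reach a contradiction, we show that the two laws of $X$ are within total variation distance $2/q$.

*Step 4: reduction to completing a pair.* A *probe* chooses $\theta\in\mathbb R^D$, draws $x$ from the law proportional to $e^{\theta\cdot x}\nu(dx)$, and reveals its label if it has one. This law does not depend on the labels. In both families, the first atom seen in a pair has a fresh uniform label. The two families can therefore be coupled to give identical answers until both atoms of some pair have been seen. We then say that the pair is *completed*.

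In case (a), there are $q$ probes with $\theta=0$. They complete a pair with probability at most $q^2/M\le1/q$, which proves this case.

In case (b), all actions have the same norm. Each posterior is therefore a tilt of the law of $(\tau,x)$ by $e^{\theta_0\tau+\theta\cdot x}$, for some $(\theta_0,\theta)$. Simulate it by rejection: make a probe at $\theta$, draw $\tau$ given $x$, and accept with probability $e^{\theta_0\tau-|\theta_0|}$.

Each sign has conditional probability at least $\epsilon^2\ge q^{-2}$. The whole algorithm thus needs at most $q^3$ probes in expectation, and more than $q^4$ with probability at most $1/q$. It remains to show that $q^4$ adaptive probes complete a pair with probability at most $1/q$.

*Step 5: one probe rarely finds a partner.* Fix an atom $b$ with partner $a$. Given $a$, we have $b=a\cos\phi+u\sin\phi$, where $u$ is a uniform unit vector orthogonal to $a$. Let $\theta=te$, with $t\ge0$ and $|e|=1$, be conditionally independent of $u$ given $a$. The probability $\pi$ that the probe returns $b$ satisfies

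$$
\pi\le\min\Bigl\{e^{\theta\cdot(b-a)},\ \frac{q^2e^{\theta\cdot b}}{M\,\mathbb E_U e^{\theta\cdot U}}\Bigr\}. \tag{16}
$$

The two bounds compare the weight of $b$ with that of $a$ and with that of the uniform component. Except with probability $\exp(-(D-1)\phi^2/51200)$, we have $e\cdot u\le\phi/160$. On this event there are three cases.

- If $t\le D/40$, then $e^{\theta\cdot b}\le e^{D/40}$ and $\mathbb E_U e^{\theta\cdot U}\ge1$. Hence $\pi\le q^2e^{-D/40}$.
- If $e\cdot a\le1/20$, then $e\cdot b\le1/10$, while $\mathbb E_U e^{\theta\cdot U}\ge e^{t/10-D/40}$. Again $\pi\le q^2e^{-D/40}$.
- Otherwise, $1-\cos\phi\ge\phi^2/4$ gives $e\cdot(b-a)\le-\phi^2/160$. The first bound in (16) gives $\pi\le e^{-D\phi^2/6400}$.

The mean of $\pi$ over $u$ is therefore at most $\beta=3q^2e^{-D\phi^2/10^5}$, whatever the positions of the other atoms.

*Step 6: adaptivity.* Compare the actual sequence of probes with a run in which $b$ is deleted from $\nu$. Couple the runs so that they agree until the actual run first returns $b$. Given $a$, the deleted run is independent of $u$, so Step 5 applies conditionally on its history.

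The probability of seeing $a$, and later seeing $b$ for the first time, within $q^4$ probes is thus at most

$$q^4\beta\,\Pr(\text{the deleted run sees }a)\le q^4\beta\,\Pr(\text{the actual run sees }a\text{ or }b).$$

The actual run meets at most $q^4$ pairs. Summing over all atoms $b$ bounds the probability of completing a pair by $2q^8\beta$.

Finally,

$$D\phi^2=\frac{10^{-4}D}{C_1^2\kappa}\ge\frac{10^{-4}}{C_1^2c_0}\log q .$$

For small $c_0$, this gives $2q^8\beta\le1/q$. ∎

### B.2 Proof of Corollary 2

Use the two families above with $\kappa=D^2$, $\epsilon=c_0/D^2$ and $q=\lfloor e^{c_0D}\rfloor$. Run ForkQ with $m=3$ and $k=O(D)$. It uses $D^{O(1)}$ samples, and its curvature factor is $O(D^{5/3})\le\kappa$.

In the opposite family, apply Theorem 1(ii) with the weight $w$ from (13) and $u=\omega/16$. Since $k\epsilon\to0$, ForkQ has return at least $\frac12+\frac1{512}-o(1)$. In the equal family, Theorem 1(i) and (15) give a return of at least $\frac12-o(1)$.

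By Step 4, an algorithm with $q$ independent samples has output laws within total variation distance $1/q$ under the two families. By (15), its two average returns sum to at most $1+o(1)$. On some instance, it therefore trails ForkQ by at least $\frac1{1024}-o(1)$. ∎
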